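\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conclusion}{Conclusion}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[No jointly Gaussian approximation of spacings]{No Jointly Gaussian Strong Approximation for the Spacings Process with Nondecreasing Step $2\le k\le n^{1-\delta}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known strong approximations of the empirical process $\beta_n$ of non-overlapping uniform $k$-spacings supply one Gaussian process for each sample size and leave their joint law unspecified. We show that they cannot be improved to a theorem of Kiefer type, at any rate tending to zero, when the step $k_n$ is nondecreasing and $2\le k_n\le n^{1-\delta}$. For every field $W_n(x)$ that is jointly Gaussian in $(n,x)$, whatever its mean, its covariance and its coupling with the sample, $\limsup_n\sup_x|\beta_n(x)-W_n(x)|\ge c(\delta)>0$ almost surely. If moreover $k_n=O(\log n)$, the best almost sure error has exact order $(\log n)^{1/2}$, which is what $W=0$ achieves.
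\end{abstract}

\maketitle

\section{Introduction}

Let $U_1,U_2,\dots$ be a single infinite sequence of independent uniform variables on $(0,1)$. Write $0=U_{0,n}\le U_{1,n}\le\dots\le U_{n+1,n}=1$ for the ordered first $n$ terms together with the endpoints. The non-overlapping spacings of step $k$ are
\[
D^k_{i,n}=U_{ik,n}-U_{(i-1)k,n},\qquad 1\le i\le N=\lfloor (n+1)/k\rfloor ,
\]
and their empirical process is
\[
\beta_{n,k}(x)=N^{-1/2}\sum_{i=1}^N\bigl(\one\{NkD^k_{i,n}\le x\}-H_k(x)\bigr),\qquad
H_k(x)=\int_0^{x^+}\frac{t^{k-1}e^{-t}}{(k-1)!}\,dt .
\]
Given a sequence of steps $k_n$, we put $\beta_n=\beta_{n,k_n}$. Three groups of results form the background.

\medskip
\noindent(i) For the ordinary empirical process, strong approximation came in two stages. Brillinger \cite{Br} used a sequence of Brownian bridges with unspecified joint law. Kiefer \cite{Ki} replaced them by one Gaussian field indexed by $n$ and $x$, and Koml\'os, Major and Tusn\'ady \cite{KMT} reduced his error to $n^{-1/2}\log^2n$. The second stage is the one that transfers almost sure limit theorems from the Gaussian field to the sample.

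\medskip
\noindent(ii) For spacings, the theorems of Aly, Beirlant and Horv\'ath \cite{ABH}, Lo \cite{Lo}, and Bouzebda and Nessigha \cite{BN} rest on the exponential representation used by Pyke \cite{Py} and Shorack \cite{Sh}. That representation holds for one $n$ at a time. For the spacings of the sequence $(U_i)$, it therefore gives results of the first stage. In \cite{Lo} the step may grow like a power of $n$.

\medskip
\noindent(iii) Lo \cite{Lo} shows that the coupling built on this representation has exact almost sure rate
\[
a_N=N^{-1/4}(\log N)^{1/2}(2\log\log N)^{1/4},
\]
and asks what a different approach could achieve. In \cite{BN} the error of that coupling is determined in probability, and $N^{-1/2}\log N$ is shown to be optimal for the associated quantile process. These are the closest earlier lower bounds known to us. All of them tend to zero polynomially.

\medskip
We prove that the second stage is impossible for every nondecreasing step with $2\le k_n\le n^{1-\delta}$. No assumption is made on the covariance of the Gaussian field, so it is not enough to rule out a process with Kiefer's covariance.

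A new observation raises the rank of every point to its right, and so regroups the spacings there. This leads to two different obstructions. For short steps, the increments in $n$ are nearly Gaussian with a \emph{random} variance, and their extremes differ from those of any Gaussian vector. This effect fades as $k$ grows. For long steps we show instead that a long vector of values of $\beta_n$ is correlated with a vector which spreads over all directions and yet has small entropy. No Gaussian vector of the same size can be as well correlated with it.

The first argument uses the stability property by which P\'olya \cite{Po} characterized the normal law. The second pairs the error with a random test vector. Test functions have been used for lower bounds on Gaussian couplings of multivariate empirical processes, in the tradition of Roth's method in discrepancy theory; see \cite{Be,PB}.

\section{The Gaussian approximation}

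We first recall the known upper bounds. They serve only for comparison.

\begin{theorem}[\cite{ABH}; {\cite[Theorem 4]{Lo}}]\label{t1}
On a suitable probability space there are processes $W_n$, each of them centered Gaussian with covariance
\[
H_k(x\wedge y)-H_k(x)H_k(y)-k^{-1}xyH_k'(x)H_k'(y),
\]
such that $\sup_x|\beta_n(x)-W_n(x)|$ is almost surely $O(N^{-1/4}(\log N)^{3/4})$ for fixed $k$. The rate $O(a_N)$ can be obtained whenever $kN^{-1/4+\delta_0}\to0$ for some $\delta_0\in(0,1/4)$.
\end{theorem}

\begin{definition}
A \emph{Gaussian field} is a family $\{W_n(x):n\ge1,\ x\ge0\}$, defined on the same space as $(U_i)$, all of whose finite subfamilies are jointly Gaussian. It need not be centered and may be degenerate.
\end{definition}

For $0<\delta<1$, our condition on the step is
\begin{equation}\tag{K}
(k_n)\text{ is nondecreasing, and }2\le k_n\le n^{1-\delta}\text{ for all large }n.
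\end{equation}
Put
\[
\rho_n=\begin{cases}
(\log n)^{1/2},& k_n\le\log n,\\
(\log n)^{3/4}k_n^{-1/4},& \log n<k_n\le\log^3n,\\
1,& k_n>\log^3n .
\end{cases}
\]
Our main result is the following.

\begin{theorem}\label{t2}
There is $c(\delta)>0$ such that, under {\rm(K)}, every Gaussian field satisfies
\[
\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{x\ge0}|\beta_n(x)-W_n(x)|\ge c(\delta)\qquad a.s.
\]
\end{theorem}

\begin{corollary}\label{c1}
Assume {\rm(K)} and $k_n=O(\log n)$. For every Gaussian field, the event $\sup_x|\beta_n(x)-W_n(x)|=o((\log n)^{1/2})$ has probability zero. The field $W=0$ gives the error $O((\log n)^{1/2})$ almost surely.
\end{corollary}

The two obstructions are stated separately.

\begin{theorem}[Short steps]\label{t3}
There is an absolute constant $c_1>0$ with the following property. Let $n\to\infty$ along any sequence, and let $k=k(n)$ divide $n+1$, with $2\le k\le\log^4n$. Put $R=\lfloor n^{1/50}\rfloor$. For any Gaussian vectors $(W_0,\dots,W_R)$, depending on $n$ and coupled in any way with the sample,
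\[
\PP\Bigl(\max_{0\le l\le R}|\beta_{n+l,k}(k)-W_l|\le c_1(\log n)^{1/2}\min\bigl(1,k^{-1}\log n\bigr)^{1/4}\Bigr)\to0 .
\]
If $k\le c_1\log n$, the maximum may be restricted to multiples $l$ of $k$.
\end{theorem}

\begin{theorem}[Long steps]\label{t4}
Assume {\rm(K)} and $k_n\ge\log^3n$ for all large $n$. There are nonrandom levels $x_n$ and nonrandom finite sets $\mathcal N_1,\mathcal N_2,\dots$ of sample sizes, with $\min\mathcal N_i\to\infty$ and with $k_n$ dividing $n+1$ on each $\mathcal N_i$, such that every Gaussian field satisfies
\[
\limsup_{i\to\infty}\frac1{|\mathcal N_i|}\sum_{n\in\mathcal N_i}\bigl(\beta_n(x_n)-W_n(x_n)\bigr)^2\ge c_2(\delta)>0\qquad a.s.
\]
\end{theorem}

\begin{remark}
Both theorems use one value of $x$ for each sample size. They also show that the customary restriction to $n+1=Nk$ does not help, either for fixed $k\ge2$ or in the range of Theorem \ref{t4}.
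\end{remark}

\begin{proof}[Proof of Theorem \ref{t2}]
If $k_n>\log^3n$ for all large $n$, apply Theorem \ref{t4}. Otherwise there are arbitrarily large $m$ with $k_m\le\log^3m$. The step then takes at most $\log^3m$ values on $[m/2,m]$, so it equals a constant $k$ on a subinterval of length $m^{1/2}$. That subinterval contains some $[n,n+n^{1/50}]$ with $k\mid n+1$. We have $k\le\log^4n$ and
\[
\rho_{n+l}\le2(\log n)^{1/2}\min(1,k^{-1}\log n)^{1/4},\qquad 0\le l\le n^{1/50}.
\]
By Theorem \ref{t3}, for each $n_0$ the event that the error is at most $c_1\rho_n/2$ for all $n\ge n_0$ is null.
\end{proof}

From now on $E_1,E_2,\dots$ are independent standard exponential variables with partial sums $S_i$. Thus $(U_{i,n})_i$ has the law of $(S_i/S_{n+1})_i$. The letters $c,C$ denote positive absolute constants.

\begin{proof}[Proof of Corollary \ref{c1}]
Here $\rho_n$ has order $(\log n)^{1/2}$, which gives the first assertion. Since $xH_k'(x)\le k^{1/2}$, the variable $\sup_x|\beta_n(x)|$ is stochastically bounded by the sum of the Kolmogorov statistic of $N$ independent variables and $(Nk)^{1/2}|\log(S_{n+1}/(Nk))|$. By the Dvoretzky--Kiefer--Wolfowitz (DKW) and Bernstein inequalities, this exceeds $C(\log n)^{1/2}$ with probability $O(n^{-2})$. Apply the Borel--Cantelli lemma.
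\end{proof}

The proofs of Theorems \ref{t3} and \ref{t4} use two standard facts.

\medskip
\noindent(G1) The supremum of a bounded family of linear forms in a Gaussian vector has variance at most the supremum of their variances. This follows from the Gaussian Poincar\'e inequality \cite{BLM}.

\medskip
\noindent(G2) If $(Y_1,\dots,Y_m)$ is centered Gaussian and $\E(Y_i-Y_j)^2\ge2s^2$ for $i\ne j$, then $\E\max Y_i\ge s\mu_m$. Here $\mu_m\sim(2\log m)^{1/2}$ is the expected maximum of $m$ independent standard normal variables. This is the Sudakov--Fernique inequality \cite{AT}.

\begin{lemma}\label{l1}
Let $W$ be a Gaussian vector in a finite-dimensional normed space. If $\PP(\|W\|\le K)\ge\eta>0$, then $\E\|W\|^2\le9K^2\eta^{-3}$.
\end{lemma}

\begin{proof}
Let $f$ be a linear form of norm at most one, and let $f(W)$ have standard deviation $s>0$. Then $\eta\le\PP(|f(W)|\le K)\le K/s$. So (G1) gives $\Var\|W\|\le K^2\eta^{-2}$. Chebyshev's inequality now gives $\E\|W\|\le K+K\eta^{-3/2}$.
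\end{proof}

\begin{conclusion}
Under (K), no construction can make the processes of Theorem \ref{t1} jointly Gaussian, even if $a_N$ is relaxed to $o(1)$. We do not claim that $\rho_n$ is attained when $k_n/\log n$ is unbounded. Our results do not concern $k=1$, nor the question in \cite{Lo} of the best rate when the joint law is left free.
\end{conclusion}

\section{The short steps}

The notation introduced in this section and in the next is local to each.

\medskip
\noindent\textbf{Proof of Theorem \ref{t3}.}
Put
\[
\chi_i=\one\{S_{i+k}-S_i\le k\}-H_k(k),\qquad
\gamma(j)=\E\chi_0\chi_{|j|},\qquad
\Psi(r)=\sum_{j\equiv r\ (\mathrm{mod}\ k)}\gamma(j).
\]
Note that $\gamma(j)=0$ for $|j|\ge k$. The matrix $(\Psi(r-r'))$ is the limiting covariance of the sums $m^{-1/2}\sum_{i<m}\chi_{ik+r}$, $0\le r<k$. Hence there are Euclidean vectors $f_r$, indexed by the integers modulo $k$, with
\[
\langle f_r,f_{r'}\rangle=\Psi(r-r'),\qquad |f_r|\le1/2 .
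\]
Let $v(j)=|f_{r+j}-f_r|^2$, which does not depend on $r$.

\begin{lemma}\label{l2}
We have $v(j)\le C(j/k)^{1/2}$ for $0\le j\le k$, and $v(j)\ge c(j/k)^{1/2}$ for $1\le j\le k/2$.
\end{lemma}

\begin{proof}
Since $v(0)=0$ and $v\le1$, we may assume $1\le j\le k/2$. Put $l=k-j$. Let $Y,Y'$ be independent with distribution function $H_j$, and let $\Delta=H_l(k-Y)-H_l(k-Y')$.

The variables $\chi_0,\chi_j$ share $l$ exponentials, so $2\gamma(0)-2\gamma(j)=\PP(\chi_0\ne\chi_j)=\E|\Delta|$. The variables $\chi_0,\chi_l$ share $j$ exponentials, so $2\gamma(l)=2\Var H_l(k-Y)=\E\Delta^2$. Therefore
\[
v(j)=2\gamma(0)-2\gamma(j)-2\gamma(l)=\E\,|\Delta|(1-|\Delta|).
\]
By Stirling's formula, for every $m\ge1$ we have $H_m'\le Cm^{-1/2}$ everywhere, and $H_m'(x)\ge cm^{-1/2}$ for $|x-m|\le\sqrt m/2$. The upper bound follows from $\E|Y-Y'|\le\sqrt{2j}$. For the lower bound, the event
\[
j-\sqrt j/4\le Y\le j,\qquad j+\sqrt j/4\le Y'\le j+\sqrt j/2
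\]
has probability at least $c$. On it, $\Delta\ge c(j/k)^{1/2}$ and $1-\Delta\ge1-H_l(l+\sqrt l/4)\ge c$.
\end{proof}

Let $V_1,\dots,V_R$ be independent and uniform on $(0,1)$, and put $\Lambda_l(t)=\#\{s\le l:V_s\le t\}$. Given $V$, let $(\Gamma_0,\dots,\Gamma_R)$ be centered Gaussian with covariance
\begin{equation}\label{cov}
\Sigma_{ll'}=\int_0^1\langle f_{\Lambda_l(t)},f_{\Lambda_{l'}(t)}\rangle\,dt .
\end{equation}
In the Appendix we couple $(V,\Gamma)$ with the spacings so that
\begin{equation}\label{model}
\PP\Bigl(\max_{l\le R}\bigl|\beta_{n+l,k}(k)-\beta_{n,k}(k)-(\Gamma_l-\Gamma_0)\bigr|>n^{-1/60}\Bigr)\to0 .
\end{equation}

For an absolute constant $\alpha\in(0,1)$, to be fixed below, put
\[
h=\lfloor\alpha\log n\rfloor,\quad g=\min(k,h),\quad L=\lfloor h/g\rfloor,\quad
M=\lfloor n^{1/500}\rfloor,\quad G=k\lfloor n^{1/100}\rfloor .
\]
For large $n$ we have $h/2\le Lg\le h$ and $(M+1)G\le R$. Let $\bar v=v(j^*)=\max_{0\le j\le g}v(j)$ and $B=(2\bar v\log M)^{1/2}$. Lemma \ref{l2}, with $j=\min(g,\lfloor k/2\rfloor)\ge g/3$, gives
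\begin{equation}\label{vbar}
\bar v\ge c(g/k)^{1/2}.
\end{equation}
This is where $k\ge2$ is needed. For $1\le i\le M$, define the contrast
\[
\mathcal T_i(y)=\frac1L\sum_{s=1}^L(-1)^{s-1}\bigl(y_{iG+sg}-y_{iG+(s-1)g}\bigr).
\]
It vanishes on constant sequences and is bounded by $2\max_l|y_l|$. Put
\[
T_i=\mathcal T_i(\Gamma),\qquad w_i(t)=\mathcal T_i\bigl((f_{\Lambda_l(t)})_l\bigr),\qquad
\sigma_{ii'}=\int_0^1\langle w_i(t),w_{i'}(t)\rangle\,dt .
\]
Given $V$, the vector $T$ is centered Gaussian with covariance $(\sigma_{ii'})$. Since $\langle f_r,f_{r'}\rangle$ depends only on $r-r'$, the variance $\sigma_{ii}$ depends only on $V_{iG+1},\dots,V_{iG+Lg}$. So the $\sigma_{ii}$ are independent. We regard these $Lg$ points as $L$ consecutive batches of $g$ points.

\begin{lemma}\label{l3}
There is an absolute $\varepsilon\in(0,1/16)$, not depending on $\alpha$, such that:
\begin{itemize}
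\item[(a)] $\sigma_{ii}\le\bar v$ always, and $\PP(\sigma_{ii}>(1-4\varepsilon)\bar v)\le e^{-\varepsilon h}$;
\item[(b)] $\PP(\sigma_{ii}\ge(1-\varepsilon)\bar v)\ge(\varepsilon/2)^h$;
\item[(c)] $\max_{i\ne i'}|\sigma_{ii'}|/\bar v\to0$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\nu_s(t)$ count the points of batch $s$ in $[0,t]$. By convexity,
\[
|w_i(t)|^2\le L^{-1}\sum_sv(\nu_s(t))\le\bar v .
\]
By Chernoff's bound, $\sum_s\nu_s(8\varepsilon)\le16\varepsilon Lg$ outside an event of probability at most $e^{-8\varepsilon Lg/3}\le e^{-\varepsilon h}$. In that case Lemma \ref{l2} and concavity give $|w_i(t)|^2\le C(16\varepsilon g/k)^{1/2}$ for $t\le8\varepsilon$. By \eqref{vbar}, this is at most $\bar v/2$ for a small absolute $\varepsilon$. Integration gives $\sigma_{ii}\le(1-4\varepsilon)\bar v$.

(b) Even batches exist only when $g=k$. Require the first $j^*$ points of each odd batch, and the first $k-j^*$ points of each even batch, to lie in $(0,\varepsilon/2)$. Require the other points of the batches to lie in $(1-\varepsilon/2,1)$. This has probability $(\varepsilon/2)^{Lg}$. For $t$ between the two intervals, the residue of $\Lambda_{iG+sg}(t)$ then alternates between some $r$ and $r+j^*$. Hence $w_i(t)=f_{r+j^*}-f_r$ and $|w_i(t)|^2=\bar v$.

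(c) Let $i<i'$ and $G'=\lfloor G/2\rfloor$. Let $\Lambda$ be the counting function of the $V_l$ with $i'G-G'<l\le i'G$, and condition on all the other points. Then $w_i$ is fixed, and $\langle w_i(t),w_{i'}(t)\rangle=F(t,\Lambda(t))$, where $F(t,\cdot)$ is $k$-periodic and bounded by one. Its sum over a period is zero, because $\mathcal T_{i'}$ vanishes on constants. Thus
\[
F(t,r)=\sum_{\omega^k=1,\ \omega\ne1}F_\omega(t)\omega^r,\qquad|F_\omega|\le1 .
\]
We have $|1-\omega|\ge4/k$. So, with $s=|t-t'|$,
\[
|\E\,\omega^{\Lambda(t)-\Lambda(t')}|=\bigl(1-s(1-s)|1-\omega|^2\bigr)^{G'/2}\le\exp\bigl(-8G's(1-s)/k^2\bigr).
\]
It follows that $\E|\int_0^1F_\omega(t)\omega^{\Lambda(t)}dt|^2\le Ck^2/G$, and hence $\E\sigma_{ii'}^2\le Ck^4/G$. Finally, $M^2k^4/(G\bar v^2)\to0$.
\end{proof}

Fix $\alpha$ so small that $(2/\varepsilon)^h\le M^{\varepsilon/2}$ for large $n$. Then fix an integer $Q$ with $\varepsilon^2\alpha Q/2>1/500$. Let $\bar T$ be $Q^{-1/2}$ times the sum of $Q$ independent copies of $T$. This operation preserves every centered Gaussian law, but it lowers the maximum of $T$.

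\begin{lemma}\label{l4}
Let $J\subset\{1,\dots,M\}$ be nonrandom with $|J|=M^{1-o(1)}$. Then
\[
\PP\Bigl(\max_{i\in J}T_i\ge(1-2\varepsilon)^{1/2}B\Bigr)\to1,\qquad
\PP\Bigl(\max_{i\in J}\bar T_i\le(1-3\varepsilon)^{1/2}B\Bigr)\to1 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l3}(b) and independence, with probability tending to one at least $M^{1-\varepsilon/2-o(1)}$ indices of $J$ satisfy $\sigma_{ii}\ge(1-\varepsilon)\bar v$. By Lemma \ref{l3}(c) and (G2), again with probability tending to one,
\[
\E\bigl(\max_JT_i\mid V\bigr)\ge\bigl((1-\varepsilon)(1-\varepsilon/2)-o(1)\bigr)^{1/2}B .
\]
By (G1), the conditional variance is at most $\bar v=o(B^2)$. This proves the first assertion.

Given the $Q$ copies of $V$, the variable $\bar T_i$ is centered normal, and its variance is the average of $Q$ copies of $\sigma_{ii}$. The probability that more than $\varepsilon Q/2$ of these exceed $(1-4\varepsilon)\bar v$ is at most $2^Qe^{-\varepsilon^2Qh/2}=o(1/M)$. So with probability tending to one, all $M$ conditional variances are at most $(1-7\varepsilon/2)\bar v$. The normal tail bound and a union bound finish the proof.
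\end{proof}

\noindent\textbf{Proof of Theorem \ref{t3} continued.}
Choose an absolute $\tau>0$ with
\begin{equation}\label{tau}
13(1+\sqrt Q)\tau<(1-2\varepsilon)^{1/2}-(1-3\varepsilon)^{1/2}.
\end{equation}
By \eqref{vbar}, $B\ge c(\log n)^{1/2}\min(1,k^{-1}\log n)^{1/4}$. It therefore suffices to refute the assumption that, along a subsequence,
\[
\PP\bigl(\max_l|\beta_{n+l,k}(k)-W_l|\le\tau B\bigr)\ge\eta>0 .
\]
Only the indices $l=iG+sg$ will be used, and these are multiples of $k$ when $k\le h$.

Glue this coupling to that of \eqref{model} along the vector $(\beta_{n+l,k}(k))_l$. The jointly Gaussian variables $Y_i=\mathcal T_i(W)$ then satisfy
\begin{equation}\label{close}
\PP\bigl(\max_i|T_i-Y_i|\le3\tau B\bigr)\ge\eta-o(1).
\end{equation}
Since $\max_i|T_i|\le2B$ with probability tending to one, Lemma \ref{l1} gives $\E\max_i|Y_i|=O(B)$. Here and below the implied constants may depend on $\eta$.

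Let $s=B(\log M)^{-1/4}$. Take a maximal set of indices that is $s$-separated for the distance $\Var(Y_i-Y_{i'})^{1/2}$. By (G2), applied to $Y-\E Y$, it has at most $\exp(O(\sqrt{\log M}))$ elements. Hence there are a nonrandom index $i_0$ and a nonrandom set $J$, with $|J|=M^{1-o(1)}$, such that the variables
\[
Y_i'=Y_i-Y_{i_0}-\E(Y_i-Y_{i_0}),\qquad i\in J,
\]
have variance at most $s^2=o(B^2)$.

On the event in \eqref{close} we have $|\E(Y_i-Y_{i_0})|\le6\tau B+|Y_i'|+|T_i|+|T_{i_0}|$. Averaging over that event gives $|\E(Y_i-Y_{i_0})|\le6\tau B+o(B)$, uniformly in $i\in J$. On the same event $|Y_{i_0}|\le3\tau B+|T_{i_0}|$, and $T_{i_0}/B\to0$ in probability. So for large $n$,
\begin{equation}\label{close2}
\PP\bigl(\max_J|T_i-Y_i'|\le13\tau B\bigr)\ge\eta/2 .
\end{equation}

Put $\mu=\E\max_JY_i'$. By (G1), $(\max_JY_i'-\mu)/B\to0$ in probability. Lemma \ref{l4} and \eqref{close2} therefore give
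\[
\mu/B\ge(1-2\varepsilon)^{1/2}-13\tau-o(1).
\]
Now take $Q$ independent copies of the pair $(T,Y')$. The normalized sum of the copies of $Y'$ has the law of $Y'$. With probability at least $(\eta/2)^Q$, it lies within $13\sqrt Q\,\tau B$ of $\bar T$ on $J$. Lemma \ref{l4} now gives
\[
\mu/B\le(1-3\varepsilon)^{1/2}+13\sqrt Q\,\tau+o(1).
\]
The last two inequalities contradict \eqref{tau}. \qed

\section{The long steps}

\noindent\textbf{Proof of Theorem \ref{t4}.}
We begin with the sample sizes. For large $j$, let $m_j$ be the least $m$ with $m+1\ge jk_m$, and put $\kappa_j=k_{m_j}$. Minimality gives $m_j<jk_{m_j-1}\le j\kappa_j$, so that
\[
m_j+1=j\kappa_j .
\]
By (K), the sequence $\kappa_j$ is nondecreasing and $\kappa_j\le j^{1/\delta}$. Let $\theta=\delta/2000$, so that $(1+\theta)^{1/\delta}<1.001$. Infinitely many integers $N$ satisfy
\[
\kappa_{N+\lfloor\theta N\rfloor}\le1.001\,\kappa_N ,
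\]
since otherwise iteration would contradict $\kappa_j\le j^{1/\delta}$. We let $N\to\infty$ through these integers, and write
\[
n=m_N,\qquad\kappa=\kappa_N,\qquad d=\lfloor\theta N\rfloor,\qquad J=\{N+1,\dots,N+d\}.
\]
For $j\in J$, both $j/N$ and $\kappa_j/\kappa$ lie in $[1,1.001]$, and $n\le m_j\le2n$. The sets in the theorem are $\{m_j:j\in J\}$. On $\mathbb R^J$ we use the normalized product $\langle y,z\rangle=d^{-1}\sum_jy_jz_j$ and its norm $\|\cdot\|$.

Let $\Phi$ be the standard normal distribution function, and let $\lambda$ be a large constant depending only on $\delta$. Put
\[
u=0.9\lambda,\qquad p=1-\Phi(\lambda),\qquad q=1-\Phi(u),\qquad x_m=(k_m-u\sqrt{k_m})^+ .
\]
Both $\log q/\log p$ and $\log\Phi'(u)/\log p$ tend to $0.81$ as $\lambda\to\infty$. So we may assume
\begin{equation}\label{pq}
p\le q\le p^{4/5},\qquad\Phi'(u)\le p^{4/5}.
\end{equation}
From now on $o(1)$ refers to $N\to\infty$ with $\lambda$ fixed, and is uniform in $j\in J$.

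Call one of the $j$ spacings $D^{\kappa_j}_{i,m_j}$ \emph{short} if it is at most $y_j=(1-u\kappa_j^{-1/2})/j$. Let $K_j$ be the number of short spacings, and put
\[
X_j=j^{-1/2}(K_j-\E K_j)=\beta_{m_j}(x_{m_j})-\E\beta_{m_j}(x_{m_j}).
\]
A spacing is short with probability $\PP(\mathrm{Bin}(m_j,y_j)\ge\kappa_j)=q+o(1)$. The spacings form a Dirichlet vector, and such a vector is negatively associated \cite{JP}. So the variance and the Laplace transform of $K_j$ are at most those of the corresponding binomial variable. Thus
\begin{equation}\label{X}
\E X_j^2\le q+o(1),\qquad\E X_j^4\le C .
\end{equation}

We now build the test vector. Enlarge the space with independent uniform variables $\xi,\xi_0,\xi_1,\dots$, independent of the sample and of the field. Put
\[
\Pi_m(t)=\#\{i\le m:U_i\le t\},\qquad\Theta_j(t)=2\pi\Pi_{m_j}(t)/\kappa_j,\qquad t_b=(b+\xi)/N .
\]
Let $\mathcal F_b$ be generated by $\xi$, the $\xi_a$ with $a<b$, and all the $U_i\one\{U_i\le t_b\}$. Sums over $b$ run over the integers in $[N/4,N/2]$.

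Let $\nu_b=\Pi_n(t_{b+1})-\Pi_n(t_b)$. Let $A_b$ be the event that $\nu_b+\xi_b$ exceeds its conditional $(1-p)$-quantile given $\mathcal F_b$. Then $A_b\in\mathcal F_{b+1}$ and $\PP(A_b\mid\mathcal F_b)=p$. Define
\begin{equation}\label{Z}
Z_j=N^{-1/2}\sum_b\eta_b\cos\Theta_j(t_b),\qquad\eta_b=\one_{A_b}-p .
\end{equation}
The summands are bounded martingale differences. So $\E Z_j=0$ and $\E Z_j^2\le p$, and Azuma's inequality gives $\E Z_j^4\le C$.

Averaging over $\xi$ turns $N^{-1}\sum_b$ into an integral over an interval $I=I_N$ which tends to $[1/4,1/2]$. We show in the Appendix that, for finitely many reals $\alpha_l\in[-1/2,1/2]$ with nonzero sum,
\begin{equation}\label{osc}
\Bigl|\int_I\E\exp\Bigl(\mathrm i\sum_l\alpha_l\one\{U_l\le t\}\Bigr)dt\Bigr|\le C\Bigl|\sum_l\alpha_l\Bigr|^{-1}.
\end{equation}
The next three lemmas say that $Z$ spreads over all directions, has small entropy, and is correlated with $X$.

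\begin{lemma}\label{l5}
Every nonrandom orthogonal projection $P$ of rank $r$ satisfies $\E\|PZ\|^2\le Cp(r/d)^{1/2}$.
\end{lemma}

\begin{proof}
By orthogonality of martingale differences,
\[
\E Z_jZ_l=p(1-p)\int_I\E\cos\Theta_j(t)\cos\Theta_l(t)\,dt .
\]
Apply \eqref{osc} to $\Theta_j\pm\Theta_l$. The coefficients are at most $4\pi/\kappa$ in modulus, and their sum is $2\pi(j\pm l)+O(1/\kappa)$. We obtain $|\E Z_jZ_l|\le Cp/(1+|j-l|)$. So the covariance matrix $\Sigma$ of $Z$ has Hilbert--Schmidt norm at most $Cp\sqrt d$. Finally, $d\,\E\|PZ\|^2=\operatorname{tr}(P\Sigma)\le Cp\sqrt{rd}$.
\end{proof}

\begin{lemma}\label{l6}
Let $\mathcal H=2pN\log(e/p)$. There are a random vector $\hat Z$ and a set $\mathcal C\subset\mathbb R^J$, the latter depending only on $\xi$, such that for large $N$
\[
|\mathcal C|\le e^{\mathcal H},\qquad\PP(\hat Z\in\mathcal C)=1-o(1),\qquad\E\|Z-\hat Z\|^2=o(1).
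\]
\end{lemma}

\begin{proof}
Put $L=\lfloor\log_2(2n)\rfloor+1$. Let $D$ be the largest power of two not exceeding $\kappa^2L^{-3/2}$. For each dyadic interval of integers $B=(a2^l,(a+1)2^l]\subset[1,2n]$, let
\[
Y_B(t)=\sum_{i\in B}(\one\{U_i\le t\}-t).
\]
If $|B|\le D$, put $\hat Y_B=0$. Otherwise put $\hat Y_B(t)=\sqrt D\,\lfloor Y_B(t^-)/\sqrt D\rfloor$, where $t^-$ is the largest multiple of $D/|B|$ not exceeding $t$. In both cases $\E(Y_B(t)-\hat Y_B(t))^2\le4D$.

For $m\le2n$, the binary expansion of $m$ splits $[1,m]$ into at most $L$ dyadic intervals. Summing over these, define
\[
\hat\Pi_m(t)=mt+\sum_B\bigl(\hat Y_B(t)-\E\hat Y_B(t)\bigr).
\]
The errors from disjoint intervals are independent and centered, so
\[
\E(\Pi_m(t)-\hat\Pi_m(t))^2\le4LD\le4\kappa^2L^{-1/2}.
\]
Define $\hat Z$ by \eqref{Z}, with the same $\eta_b$ but with $\hat\Pi_{m_j}$ in place of $\Pi_{m_j}$ in the cosine. Since $\hat\Pi_m(t_b)$ is $\mathcal F_b$-measurable, orthogonality gives $\E(Z_j-\hat Z_j)^2\le CL^{-1/2}=o(1)$.

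It remains to count. The whole array $\hat\Pi$ is determined by the increments of the functions $\hat Y_B/\sqrt D$ along their grids. These are integers, each of mean modulus at most $2$. Their number $T$ satisfies
\[
T\le2nL/D\le4NL^{5/2}/\kappa\le CNL^{-1/2},
\]
because $\kappa\ge\log^3n$. By Markov's inequality, with probability tending to one the sum of their moduli is at most $K=\lfloor NL^{-1/4}\rfloor$. The number of such integer vectors is at most $2^T\binom{K+T}{T}=e^{o(N)}$.

Also, with probability tending to one at most $pN$ of the events $A_b$ occur. This leaves at most $(e/p)^{pN}$ choices for $(\eta_b)$. Given $\xi$, these two sets of data determine $\hat Z$.
\end{proof}

\begin{lemma}\label{l7}
If $\lambda$ exceeds an absolute constant, then $\E\langle X,Z\rangle\ge p/100$ for large $N$.
\end{lemma}

\begin{proof}
Fix $j$, $b$ and the value of $\xi$. Write $m=m_j$, $k=\kappa_j$, $t=t_b$, $t'=t_{b+1}$, and
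\[
a=\Pi_m(t)=\ell k+r,\quad0\le r<k,\qquad w=\cos\Theta_j(t)=\cos(2\pi r/k).
\]
We estimate $\E(K_j\eta_bw)$. Split $K_j=K^-+K^0+K^+$ according to whether the index $i$ of the spacing satisfies $i\le\ell$, $\ell<i\le\ell+3$, or $i>\ell+3$. Since $K^-$ and $w$ are $\mathcal F_b$-measurable, $\E(K^-\eta_bw)=0$.

\smallskip
\emph{The term $K^+$.} Put $\nu=\Pi_m(t')-a$, $M=m-a-\nu$ and $M_0=m-a-\lfloor m/N\rfloor$. If $\nu\le2k$, every spacing with $i>\ell+3$ lies to the right of $t'$. Given $\mathcal F_{b+1}$, the $M$ points there are independent and uniform. So on $\{\nu\le2k\}$,
\[
\E(K^+\mid\mathcal F_{b+1})=(j-\ell-3)^+g(M),\qquad g(s)=\PP(\mathrm{Bin}(s^+,y)\ge k),
\]
where $y=y_j/(1-t')\le3/j$.

By the Chernoff and Hoeffding bounds, outside an event of probability $C(e^{-ck}+e^{-c\sqrt N})=o(N^{-2})$ we have $\nu\le2k$, and both $M$ and $M_0$ lie within $N^{3/4}\sqrt k$ of $m(1-t')$. For integers $s$ in that range, $sy=k-(u+o(1))\sqrt k$. The local limit theorem for the binomial law then gives
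\[
0\le g(s+1)-g(s)=y\,\PP(\mathrm{Bin}(s,y)=k-1)\le\frac{6\Phi'(u)}{j\sqrt k}.
\]
Moreover $\E(M-M_0)^2\le Ck$. Hence $\E(K^+\mid\mathcal F_{b+1})$ is within $C\Phi'(u)+o(1)$ in $L^2$ of $(j-\ell-3)^+g(M_0)$, which is $\mathcal F_b$-measurable. By the Cauchy--Schwarz inequality and \eqref{pq},
\begin{equation}\label{far}
|\E(K^+\eta_bw)|\le Cp^{13/10}+o(1).
\end{equation}

\smallskip
\emph{The term $K^0$.} For $-2\le s\le4$, put
\[
G(s)=k^{-1/2}\bigl(\Pi_m(t+s/j)-a-sk\bigr),\qquad\psi(s)=\min(s^+,1).
\]
Let $\Omega_0=\{\sup|G|\le0.4\lambda\}$ and $\Omega_1=\{\sup|G-\lambda\psi|\le\lambda/50\}$. We show in the Appendix that
\begin{equation}\label{local}
\PP(\Omega_0^c)+\PP(\Omega_1^c\mid A_b)\le\epsilon(\lambda)+o(1),
\end{equation}
uniformly in $j,b,\xi$, for an absolute function $\epsilon(\lambda)$ that tends to zero as $\lambda\to\infty$.

The three spacings in $K^0$ run from rank $a+\sigma k$ to rank $a+(\sigma+1)k$, with $\sigma\in\{0,1,2\}-r/k$. Note that $w=\cos2\pi\sigma$. On $\Omega_0\cup\Omega_1$ and for large $N$, the endpoints of such a spacing are $t+s_1/j$ and $t+s_2/j$ with $s_1,s_2\in[-2,4]$. By the definition of $G$,
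\[
s_1=\sigma-G(s_1)/\sqrt k,\qquad s_2=\sigma+1-G(s_2)/\sqrt k .
\]
So the spacing is short exactly when $G(s_2)-G(s_1)\ge0.9\lambda$. On $\Omega_0$ this never happens. On $\Omega_1$, for large $N$,
\[
\bigl|G(s_2)-G(s_1)-\lambda(1-|\sigma|)^+\bigr|\le\lambda/20 .
\]
Thus on $\Omega_1$ a short spacing has $|\sigma|\le0.15$, which forces $w>0$. If in addition $r\le k/20$, the first of the three spacings is short and $w\ge0.9$. Consequently
\[
K^0w\ge0.9\cdot\one\{r\le k/20\}-4\cdot\one_{\Omega_1^c},\qquad K^0w\le3\cdot\one_{\Omega_0^c}.
\]
Since $A_b$ is independent of $r$, we obtain
\begin{equation}\label{near}
\E(K^0\eta_bw)=p\bigl(\E(K^0w\mid A_b)-\E K^0w\bigr)\ge p\bigl(0.9\,\PP(r\le k/20)-4\epsilon(\lambda)-o(1)\bigr).
\end{equation}

Finally we sum over $b$ and average over $\xi$. Apply \eqref{osc} to the nonzero integer multiples of $\Theta_j$. By Weyl's criterion, $\Theta_j(t)$ is asymptotically uniform modulo $2\pi$ when $t$ is uniform on $I$. Hence $N^{-1}\sum_b\PP(r\le k/20)\to1/80$. By \eqref{far} and \eqref{near},
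\[
\E X_jZ_j\ge(N/j)^{1/2}\,p\,\bigl(0.9/80-C\epsilon(\lambda)-Cp^{3/10}-o(1)\bigr).
\]
This is at least $p/100$ when $\lambda$, and then $N$, are large.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t4} continued.}
Let $W$ now denote the Gaussian vector with coordinates $W_{m_j}(x_{m_j})-\E\beta_{m_j}(x_{m_j})$, $j\in J$. We prove that $\limsup_N\|X-W\|\ge\sqrt p/200$ almost surely. If this fails, there are $N_0$ and an event $\mathcal A$ of positive probability, determined by the sample and the field, on which
\[
\|X-W\|\le\sqrt p/200\qquad\text{for all our }N\ge N_0 .
\]
Write $\E^*$ for expectation given $\mathcal A$.

We first check that this conditioning is harmless, by the usual argument for mixing in the sense of R\'enyi \cite{Re}. Let $\mathcal E_n$ be the $\sigma$-field of events in $(U_i)$ that are invariant under permutations of $U_1,\dots,U_n$. By reverse martingale convergence and the Hewitt--Savage law, $\PP(\mathcal A\mid\mathcal E_n)\to\PP(\mathcal A)$ in $L^2$. The pair $(X,Z)$ is invariant under these permutations, and the auxiliary variables can be integrated out. Hence
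\begin{equation}\label{mix}
\E^*F_N(X,Z)=\E F_N(X,Z)+o(1)
\end{equation}
whenever $F_N(X,Z)$ is bounded in $L^2$. By the fourth moment bounds, this covers $\|X\|^2$, $\langle X,Z\rangle$, and $\|PZ\|^2$ for nonrandom orthogonal projections $P$.

By \eqref{X}, $\|W\|$ stays below a constant with probability at least $\PP(\mathcal A)/2$. Lemma \ref{l1} gives $\E\|W\|^2=O(1)$, so the covariance matrix of $W$ has trace $O(d)$. Let $P_0$ project onto the span of $\E W$ and the $\lfloor\sqrt d\rfloor$ leading eigenvectors of that matrix. Put $W'=W-P_0W$. This vector is centered, and its covariance matrix $\Sigma'$ has operator norm $O(\sqrt d)$. Therefore
\[
\Var\|W'\|^2=2d^{-2}\operatorname{tr}(\Sigma'^2)\to0 .
\]
Using $\|W'\|\le\|W\|$, \eqref{X} and \eqref{mix}, we find for large $N$
\[
\E\|W'\|^2=\E^*\|W'\|^2+o(1)\le2\,\E^*\|X\|^2+2p/200^2+o(1)\le3q .
\]
Let $P_1$ project onto the eigenvectors of $\Sigma'$ with eigenvalue above $3qp^{-2/3}$. Its rank is at most $p^{2/3}d$. Put $W''=W'-P_1W'$, so that $W=P_0W+P_1W'+W''$.

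For the first two parts, Lemma \ref{l5} and \eqref{mix} give
\begin{align}
\E^*\langle P_0W,Z\rangle&\le\bigl(\E^*\|W\|^2\,\E^*\|P_0Z\|^2\bigr)^{1/2}=o(1),\label{p0}\\
\E^*\langle P_1W',Z\rangle&\le\bigl(\E^*\|W'\|^2\,\E^*\|P_1Z\|^2\bigr)^{1/2}\le Cq^{1/2}p^{2/3}+o(1).\label{p1}
\end{align}

For the third part, $\langle W'',z\rangle$ is centered normal with variance at most $3qp^{-2/3}\|z\|^2/d$ for each fixed $z$. Put $\gamma^2=12qp^{-2/3}\mathcal H/d$, which is bounded in $N$. The set $\mathcal C$ of Lemma \ref{l6} is independent of $W''$. So a union bound shows that $\langle W'',z\rangle\le\gamma\|z\|$ for all $z\in\mathcal C$, outside an event of probability at most $e^{-\mathcal H}$. Thus, with probability tending to one,
\[
\langle W'',Z\rangle\le\gamma\|Z\|+(\gamma+\|W''\|)\,\|Z-\hat Z\| .
\]
The left side is bounded in $L^2$, so the exceptional event contributes $o(1)$ to its expectation. Hence
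\begin{equation}\label{p2}
\E^*\langle W'',Z\rangle\le\gamma\sqrt p+o(1)\le Cq^{1/2}p^{2/3}\bigl(\theta^{-1}\log(e/p)\bigr)^{1/2}+o(1).
\end{equation}

Lastly, $\E^*\langle X-W,Z\rangle\le p/200+o(1)$. Add this to \eqref{p0}--\eqref{p2}, and use Lemma \ref{l7}, \eqref{mix} and \eqref{pq}. We obtain
\[
\frac p{100}\le\frac p{200}+Cp^{16/15}\bigl(\theta^{-1}\log(e/p)\bigr)^{1/2}.
\]
The constant $C$ is absolute, so this is false once $\lambda$ is large in terms of $\delta$ alone. The theorem follows with $c_2(\delta)=p/200^2$. \qed

\section*{Appendix. Proofs of statements (\ref{model}), (\ref{osc}) and (\ref{local})}

\noindent\textbf{a) Proof of (\ref{model}).}
We use the notation of Section 3, where $k=n^{o(1)}$. Put $n'=n+R$ and $N_l=\lfloor(n+l+1)/k\rfloor=N+O(R)$, with $N=N_0$. Let $r_1,\dots,r_R$ be the ranks of $U_{n+1},\dots,U_{n'}$ in the sample of size $n'$. They are drawn without replacement from $\{1,\dots,n'\}$, independently of the order statistics. So we may take $U_{i,n'}=S_i/S_{n'+1}$ with the exponentials independent of the ranks.

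Choose $V_s$ uniformly in $((r_s-1)/n',r_s/n')$, independently. The law of $V$ is within $R^2/n'$ in total variation of the law of independent uniform variables. It therefore suffices to construct $\Gamma$ for this $V$. We condition on $V$; all estimates are uniform in it.

\smallskip
\emph{Linearization.} The sample of size $n+l$ is obtained by deleting the points of ranks $r_s$, $s>l$. At most $R$ of its $k$-spacings contain a deleted point. The others are $(S_{i+k}-S_i)/S_{n'+1}$, with $i$ in a set $I_l$ determined by the ranks. For fixed $l$, the numerators are independent with distribution function $H_k$. Such a spacing is counted in $\beta_{n+l,k}(k)$ when $S_{i+k}-S_i\le z_l$, where $z_l=S_{n'+1}/N_l$.

Put $\zeta=kn^{-1/2}\log n$. With probability tending to one, $|z_l-k|\le\zeta$ and $|z_l-z_0|\le n^{-9/10}$ for all $l$. Since $H_k'\le1$,
\[
\E\sup_{|z-k|\le\zeta}\Bigl|\sum_{i\in I_l}\bigl(\one\{S_{i+k}-S_i\le z\}-H_k(z)-\chi_i\bigr)\Bigr|^2\le CN\zeta=n^{1/2+o(1)}.
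\]
To see this, condition on the number of values in $[k-\zeta,k+\zeta]$ and use the DKW inequality. By Chebyshev's inequality, all $R+1$ suprema are at most $n^{1/3}$ with probability tending to one. Then, uniformly in $l$,
\[
\beta_{n+l,k}(k)=X_l+\sqrt N\bigl(H_k(z_0)-H_k(k)\bigr)+O(n^{-1/7}),\qquad X_l=N^{-1/2}\sum_{i\in I_l}\chi_i .
\]
The middle term does not depend on $l$, so it remains to couple $X$ with $\Gamma$.

\smallskip
\emph{Covariance.} A point of rank $i\notin\{r_s\}$ in the full sample has rank $i-\Lambda_R(i/n')+\Lambda_l(i/n')$ in the sample of size $n+l$. The $r_s$ cut $[0,n']$ into $R+1$ stretches. In each stretch, except within $2k$ of its ends, $I_l$ and $I_{l'}$ are therefore residue classes modulo $k$ that differ by $\pm(\Lambda_l-\Lambda_{l'})$. So all but $O(1)$ elements $i$ of $I_l$ in the stretch satisfy
\[
\sum_{i'\in I_{l'}}\gamma(i-i')=\Psi\bigl(\Lambda_l(i/n')-\Lambda_{l'}(i/n')\bigr),
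\]
and for the others this sum is bounded. Hence $\E X_lX_{l'}=\Sigma_{ll'}+O(R/N)$, with $\Sigma$ as in \eqref{cov}.

\smallskip
\emph{Coupling.} We use Yurinskii's theorem in the form of \cite[Chapter 10]{Pol}. Let $y_s$ be independent centered vectors in $\mathbb R^D$, let $\epsilon>0$, and put $\Delta=D\epsilon^{-3}\sum_s\E|y_s|^3$. Then $\sum_sy_s$ can be coupled with a centered Gaussian vector of the same covariance so that their Euclidean distance exceeds $3\epsilon$ with probability at most $C\Delta(1+|\log\Delta|/D)$.

Cut the sequence of exponentials into segments of length $\lfloor\sqrt n\rfloor$. Discard from $X$ each $\chi_i$ that involves two segments. Each coordinate loses $O(\sqrt n)$ independent centered terms, so it changes by at most $n^{-1/4+o(1)}$ in $L^2$. What remains is a sum of $O(\sqrt n)$ independent centered vectors $y_s\in\mathbb R^{R+1}$, one for each segment. Its covariance $\Sigma'$ differs from $\Sigma$ by at most $n^{-1/4+o(1)}$ in each entry.

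Each coordinate of $\sqrt N y_s$ is a sum of at most $\sqrt n$ independent bounded centered variables. Fourth moments give $\E|y_s|^3\le C(R\sqrt n/N)^{3/2}$. With $\epsilon=n^{-1/50}$ we get
\[
\Delta\le R^{5/2}n^{3/50-1/4+o(1)}\le n^{-0.14+o(1)}\to0 .
\]
Finally, $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}^2\le\|\Sigma-\Sigma'\|_{\rm op}$. So centered Gaussian vectors with covariances $\Sigma'$ and $\Sigma$ can be coupled with mean square distance at most $R^2n^{-1/4+o(1)}\le n^{-0.21+o(1)}$. Altogether $\max_l|X_l-\Gamma_l|\le4n^{-1/50}$ with probability tending to one. This proves \eqref{model}. \qed

\medskip
\noindent\textbf{b) Proof of (\ref{osc}).}
The integrand is $\varphi(t)=\prod_l(1+t(e^{\mathrm i\alpha_l}-1))$. Put $A_1=\sum_l\alpha_l$ and $A_2=\sum_l\alpha_l^2$. The $l$-th factor has squared modulus $1-2t(1-t)(1-\cos\alpha_l)$, so $|\varphi|\le e^{-cA_2}$ on $I$. Logarithmic differentiation gives $\varphi'/\varphi=\mathrm iA_1+O(A_2)$. Hence $|\varphi'-\mathrm iA_1\varphi|\le CA_2e^{-cA_2}\le C$ on $I$. Integrate over $I$ and use $|\int_I\varphi'|\le2$. \qed

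\medskip
\noindent\textbf{c) Proof of (\ref{local}).}
We use the notation of Lemma \ref{l7}. Take any sequence of values of $j,b,\xi$, and pass to a subsequence along which $j/N\to\tau$ and $k/\kappa\to\tau'$. Both limits lie in $[1,1.001]$.

Put $\zeta=(\nu_b-\kappa)/\sqrt\kappa$. Given $\mathcal F_b$, the count $\nu_b$ is binomial with success probability $O(1/N)$ and mean $\kappa+O_{\PP}((\kappa/N)^{1/2})$. By the central limit theorem, the quantile defining $A_b$ is $\kappa+(\lambda+o_{\PP}(1))\sqrt\kappa$. So the symmetric difference of $A_b$ and $\{\zeta>\lambda\}$ has probability tending to zero.

Up to a uniform $o(1)$, the process $G$ is the sum of two independent centered local empirical processes, one for $U_1,\dots,U_n$ and one for $U_{n+1},\dots,U_m$. Each converges to a multiple of two-sided Brownian motion, as one sees by conditioning on the number of points in $[t-2/j,t+4/j]$ and applying Donsker's theorem. Up to $o(1)$, $\zeta$ is a multiple of the first process evaluated at $j/N$. Thus $(G,\zeta)$ converges in law to a centered Gaussian pair $(G_\infty,\zeta_\infty)$. Here $G_\infty$ is a standard two-sided Brownian motion, $\zeta_\infty$ is standard normal, and
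\[
\E G_\infty(s)\zeta_\infty=\tilde\psi(s)=\frac{\min(s^+,\tau)}{\tau\sqrt{\tau'}},\qquad\sup|\tilde\psi-\psi|\le0.003 .
\]
The process $G_0=G_\infty-\zeta_\infty\tilde\psi$ is independent of $\zeta_\infty$, and $\sup|G_0|\le\sup|G_\infty|+|\zeta_\infty|$. So the upper limit of the left side of \eqref{local} is at most
\[
\PP(\sup|G_\infty|\ge0.4\lambda)+\PP(\sup|G_0|\ge0.01\lambda)+\PP(\zeta_\infty\ge1.005\lambda\mid\zeta_\infty>\lambda).
\]
Each term tends to zero as $\lambda\to\infty$, uniformly in $\tau$ and $\tau'$. \qed

\end{document}
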